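\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,tikz}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\ds}{\,\mathrm{d}s}
\newcommand{\dg}{\,\mathrm{d}\gamma}
\newcommand{\dnu}{\,\mathrm{d}\nu}
\newcommand{\bd}{\partial\Omega}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{asu}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[A sharp geometric criterion in nonlinear acoustics]{A sharp geometric criterion for Neumann excitation in nonlinear acoustics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Shape optimization of focused ultrasound requires the state problem to be solvable on every competing domain. We study this requirement for the strongly damped Westervelt and Kuznetsov equations, started from rest and driven on a fixed time interval by Neumann data with bounded second time derivative. On a large class of rough domains of finite surface area, the largest amplitude that guarantees a non-degenerate solution is comparable to $1/N(\Omega)$, with constants independent of the domain. Here $N(\Omega)$ is the supremum of the solution of $\Delta w=w$ with unit normal derivative. For boundaries of class $W^{1,p}$, we deduce small-data well-posedness and the existence of shape derivatives of tracking functionals if $p\geq2$ in the plane and $p>4$ in space. Both ranges are optimal, and no H\"older exponent below one suffices: in our counterexamples, arbitrarily small smooth excitations admit no non-degenerate weak solution on any time interval. Finally, we construct a domain on which the small-data problem is well posed, but on which solvability is lost under arbitrarily small linear deformations.
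\end{abstract}
\maketitle

\section{Introduction}
The classical equations of nonlinear acoustics cease to describe waves once the pressure exceeds a threshold set by the medium; see the survey \cite{Ksurvey}. Devices for high-intensity focused ultrasound are shaped to concentrate pressure. The excitation that can be applied without leaving the range of the model therefore depends on the shape, and it changes in the course of an optimization.

We quantify this dependence for the problem
\begin{equation}\label{eq:state}
\begin{aligned}
(1-2k\dot\psi)\ddot\psi-c^2\Delta\psi-b\Delta\dot\psi-2\sigma\nabla\dot\psi\cdot\nabla\psi&=0&&\text{in }Q=\Omega\times(0,T),\\
\partial_n\psi&=g&&\text{on }\Sigma=\bd\times(0,T),\\
\psi(0)=\dot\psi(0)&=0&&\text{in }\Omega,
\end{aligned}
\end{equation}
where $\Omega\subset\R^l$, $l\in\{2,3\}$, $b,c,k>0$, and $\sigma\geq0$. The Westervelt equation corresponds to $\sigma=0$ and the Kuznetsov equation to $\sigma=1$. Meliani and Nikoli\'c \cite{MN} proved on $C^{2,1}$ domains that \eqref{eq:state} is well posed for small data, that the smallness condition is uniform under small deformations, and that the state depends H\"older continuously on the deformation. From this they obtained the shape derivatives of
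\begin{equation}\label{eq:costs}
\begin{gathered}
J=\tfrac12\|\psi-\psi_D\|^2_{L^2(D)},\qquad
J_T=\tfrac12\|\psi(T)-\psi_{D_S}\|^2_{L^2(D_S)},\\
J_{\mathrm p}=\tfrac12\|\dot\psi-f_D\|^2_{L^2(D)},
\end{gathered}
\end{equation}
where $D_S\Subset\Omega$ is the focal region and $D=D_S\times(t_0,t_1)$. We ask how far their assumptions on the shape can be relaxed.

On smooth domains there is an extensive small-data theory; see, e.g., \cite{KL,MW,BW}, and \cite{KP} for shape derivatives. On rough domains, the Westervelt equation has been treated with homogeneous boundary conditions: on arbitrary and fractal domains in \cite{DR,DRT}, and with a cutoff on Lipschitz domains in \cite{Fritz}. These works give sufficient conditions. We are not aware of an earlier necessary condition on the shape, or of matching bounds for the admissible size of the data.

We show that both are governed by the number
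\begin{equation}\label{eq:w}
N(\Omega)=\|w\|_{L^\infty(\Omega)},\qquad -\Delta w+w=0\ \text{ in }\Omega,\quad\partial_nw=1\ \text{ on }\bd .
\end{equation}
Measure the excitation by $\|\ddot g\|_{L^\infty(\Sigma)}$, and let $r_*(\Omega)$ be the radius of the largest ball of excitations for which \eqref{eq:state} has a non-degenerate weak solution. Our first result is
\begin{equation}\label{eq:main}
\frac{\kappa_0}{N(\Omega)}\leq r_*(\Omega)\leq\frac{\kappa_1}{N(\Omega)},
\end{equation}
where $\kappa_0,\kappa_1>0$ depend only on $b,c,k,\sigma,T$. It holds for all bounded domains whose boundary has finite area and is a Sobolev graph near almost every point. Along any deformation that keeps $N$ bounded, small solutions depend Lipschitz continuously on the shape and the data, and the functionals \eqref{eq:costs} have Eulerian derivatives if the data do.

We then use \eqref{eq:main} to locate the limits of the theory in \cite{MN}. The regularity $C^{2,1}$ can be lowered to $W^{1,p}$ exactly when $p\geq2$ for $l=2$ and $p>4$ for $l=3$. It cannot be lowered to $C^{0,\alpha}$ for any $\alpha<1$. Moreover, well-posedness on the reference domain does not imply well-posedness on nearby ones. We construct $\Omega$ with $r_*(\Omega)>0$ such that $r_*=0$ on the image of $\Omega$ under $(x_1,x_2)\mapsto((1+d)x_1,(1-d)x_2)$ for every $0<|d|\leq\frac12$. On rough domains we claim neither the $H^3$ regularity of the state nor the boundary form of the derivative established in \cite{MN}.

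Several ideas come from linear potential theory. Quantities like $N(\Omega)$ decide whether solutions of the Robin problem are bounded away from zero. In that setting, Bass, Burdzy, and Chen \cite{BBC} found that quadratic cusps are critical, and our cusp is a logarithmic variant of theirs; see \cite{BGN} for an isoperimetric criterion. We work with a norm of Kato type \cite{AS}, whose compatibility with quadratic gradient terms is familiar from elliptic Riccati equations \cite{HMV}. Our last example borrows from Lyons \cite{Lyons} the idea that a small change of conductances can accumulate over many steps of a network.

In Section~\ref{sec:state} we prove \eqref{eq:main} and treat shape deformations. Section~\ref{sec:reg} determines the minimal regularity of the boundary. Section~\ref{sec:unstable} contains the domain on which solvability is unstable. Standard auxiliary facts are collected in Appendix~\ref{app}.

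\subsection*{Notation}
Dots denote time derivatives, $\gamma$ is the $(l-1)$-dimensional Hausdorff measure, and $x=(x',x_l)$. We write $H^1=H^1(\Omega)$, with inner product $(u,v)_{H^1}=\int_\Omega(\nabla u\cdot\nabla v+uv)\dx$, and $\mathcal V=H^1\cap L^\infty(\Omega)$. We use the convention $1/\infty=0$.

\section{Analysis of the state problem on rough domains}\label{sec:state}
Let $p>l-1$. A \emph{$W^{1,p}$-chart} of a bounded domain $\Omega$ consists of a bi-Lipschitz map $\Phi$ from a cylinder $(0,1)^{l-1}\times(0,H)$ onto an open subset of $\R^l$ and a function $\varphi\in W^{1,p}((0,1)^{l-1})$, such that $1\leq\varphi\leq H-1$ and
\[
\Phi^{-1}(\Omega)=\{0<x_l<\varphi(x')\}.
\]
We call $\Omega$ a \emph{$W^{1,p}$ domain} if such charts cover $\bd$. Let $\mathcal O$ be the class of bounded domains with $\gamma(\bd)<\infty$ whose boundary is covered by charts up to a $\gamma$-null set. Both classes contain all Lipschitz domains and are invariant under bi-Lipschitz maps of $\R^l$. For $\Omega\in\mathcal O$, functions in $H^1$ have traces $\gamma$-a.e.; see Appendix~\ref{app}.

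The excitations are taken from
\[
\mathcal G=\{g:\ \ddot g\in L^\infty(\Sigma),\ g(0)=\dot g(0)=0\},\qquad\|g\|_{\mathcal G}=\|\ddot g\|_{L^\infty(\Sigma)}.
\]
To make the nonexistence results as strong as possible, we integrate \eqref{eq:state} once in time. A \emph{weak solution} is a function $\psi\in L^2(0,T;H^1)\cap H^1(0,T;L^2(\Omega))$ with $\psi(0)=0$ such that, for a.e.\ $t$ and all $\phi\in\mathcal V$,
\begin{multline}\label{eq:weak}
\int_\Omega\big(\dot\psi-k\dot\psi^2-\sigma|\nabla\psi|^2\big)\phi\dx+\int_\Omega\nabla\Big(b\psi+c^2\int_0^t\psi\ds\Big)\cdot\nabla\phi\dx\\
=\int_{\bd}\Big(bg+c^2\int_0^tg\ds\Big)\phi\dg .
\end{multline}
We call a function $\psi$ \emph{non-degenerate} if $1-2k\dot\psi\geq0$ a.e.; equality is allowed. We call it \emph{regular} if
\[
\psi\in H^1(0,T;H^1)\cap H^2(0,T;L^2(\Omega)),\qquad\dot\psi\in L^\infty(Q),\qquad\psi(0)=\dot\psi(0)=0 .
\]
For regular functions, \eqref{eq:weak} is equivalent to its time derivative, which is the usual weak form of \eqref{eq:state}. The solutions of \eqref{eq:state} constructed in \cite{MN} are regular and non-degenerate. Finally, $r_*(\Omega)$ is the supremum of all $r\geq0$ such that every $g$ with $\|g\|_{\mathcal G}\leq r$ admits a non-degenerate weak solution.

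\medskip
\noindent\textbf{Auxiliary inequalities.} Let $G:(H^1)^*\to H^1$ be the Riesz map, that is, the solution operator of the Neumann problem for $1-\Delta$. Set
\[
\mathcal Z=\Big\{G\rho:\ 0\leq\rho\in L^\infty(\Omega),\ \int_\Omega\rho\dx=1\Big\}.
\]
By the weak maximum principle, every $\zeta\in\mathcal Z$ is nonnegative and bounded. Also $\int_\Omega\zeta\dx=1$, and the constant $1/|\Omega|$ belongs to $\mathcal Z$. For a measure $\nu=f\dx+q\dg$ with densities $f\geq0$ on $\Omega$ and $q\geq0$ on $\bd$, define
\[
[\nu]=\sup_{\zeta\in\mathcal Z}\int\zeta\dnu,\qquad[f]=[f\dx],\qquad N(\Omega)=[\gamma|_{\bd}]\in(0,\infty].
\]
Note that $[f_1f_2]\leq[f_1^2]^{1/2}[f_2^2]^{1/2}$. If $w\in\mathcal V$ solves \eqref{eq:w} against test functions in $\mathcal V$, then testing with $\mathcal Z$ gives $N(\Omega)=\|w\|_{L^\infty}$. The next lemma shows, conversely, that such a $w$ exists if $N(\Omega)<\infty$. We call it the \emph{potential} of $\Omega$.

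\begin{lemma}\label{lem:pot}
Let $\Omega\in\mathcal O$ and $[\nu]<\infty$. Then
\begin{equation}\label{eq:form}
\int\phi^2\dnu\leq[\nu]\,\|\phi\|_{H^1}^2\qquad\text{for all }\phi\in H^1.
\end{equation}
Moreover, $\nu\in(H^1)^*$, $G\nu\geq0$, and $\|G\nu\|_{L^\infty}=[\nu]$. If $\nu'$ is a signed measure with $|\nu'|\leq\nu$ and $W=G\nu'$, then
\begin{equation}\label{eq:alg}
\|W\|_{\mathcal X}:=\max\big\{\|W\|_{L^\infty},\,[|\nabla W|^2]^{1/2}\big\}\leq[\nu].
\end{equation}
\end{lemma}

\begin{proof}
Choose $\nu_j\uparrow\nu$ with $0\leq\nu_j\in(H^1)^*$ as in Appendix~\ref{app}, and let $W_j=G\nu_j$. The identity $\int_\Omega W_j\rho\dx=\int G\rho\dnu_j$ shows that $0\leq W_j\leq[\nu]$. For $\phi\in\mathcal V$ and $\epsilon>0$, testing with $\phi^2/(W_j+\epsilon)$ gives
\[
\int\frac{\phi^2\dnu_j}{W_j+\epsilon}
=\int_\Omega\Big(\frac{2\phi\nabla\phi\cdot\nabla W_j}{W_j+\epsilon}-\frac{\phi^2|\nabla W_j|^2}{(W_j+\epsilon)^2}+\frac{W_j\phi^2}{W_j+\epsilon}\Big)\dx\leq\|\phi\|^2_{H^1}.
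\]
Letting $\epsilon\to0$ and $j\to\infty$ yields \eqref{eq:form} on $\mathcal V$, and truncation extends it to $H^1$. Thus $\nu$ is finite and belongs to $(H^1)^*$. The pointwise statements follow by the same duality as for $W_j$. Finally, for $\zeta=G\rho\in\mathcal Z$, testing the equation for $W$ with $W\zeta$ gives
\[
\int_\Omega\zeta|\nabla W|^2\dx+\frac12\int_\Omega W^2(\rho+\zeta)\dx=\int W\zeta\dnu'\leq[\nu]^2.\qedhere
\]
\end{proof}

The functions in $\mathcal V$ with $\|W\|_{\mathcal X}<\infty$ form a Banach space $\mathcal X$, since this norm controls the $H^1$ norm and is lower semicontinuous on $H^1$.

\medskip
\noindent\textbf{A necessary condition.} Testing against a positive function is a classical route to nonexistence; see \cite{NW} for an instance in acoustics. Here we use the approximate Green functions in $\mathcal Z$.

\begin{proposition}\label{prop:nec}
Let $\Omega\in\mathcal O$, let $g=g(t)\in\mathcal G$ be constant in space, and set $K(t)=bt+c^2t^2/2$. Suppose that $q_\tau:=\int_0^\tau\big(b+c^2(\tau-t)\big)g(t)\dt>0$. If a non-degenerate weak solution exists on $(0,\tau)$, then
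\begin{equation}\label{eq:nec}
q_\tau\,N(\Omega)\leq\frac1{4k}\int_0^\tau\big(1+K(t)^2\big)\dt .
\end{equation}
In particular, if $N(\Omega)=\infty$ and $g=rt^2$ with any $r>0$, there is no non-degenerate weak solution on any interval $(0,\tau)$.
\end{proposition}

\begin{proof}
Take $\phi=\zeta=G\rho\in\mathcal Z$ in \eqref{eq:weak} and integrate over $(0,\tau)$. The function
\[
\Theta=\int_0^\tau\Big(b\psi+c^2\int_0^t\psi\ds\Big)\dt=\int_0^\tau K(\tau-t)\dot\psi(t)\dt
\]
belongs to $H^1$, so $\int_\Omega\nabla\Theta\cdot\nabla\zeta\dx=\int_\Omega\Theta(\rho-\zeta)\dx$. With $K=K(\tau-t)$ we obtain
\[
q_\tau\int_{\bd}\zeta\dg=\int_0^\tau\!\!\int_\Omega\Big(K\dot\psi\,\rho+\big((1-K)\dot\psi-k\dot\psi^2-\sigma|\nabla\psi|^2\big)\zeta\Big)\dx\dt .
\]
Non-degeneracy gives $K\dot\psi\leq K/(2k)$. Completing the square bounds the factor of $\zeta$ by $(1-K)^2/(4k)$. These bounds add up to $(1+K^2)/(4k)$, and $\rho$ and $\zeta$ are probability densities. It remains to take the supremum over $\zeta$.
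\end{proof}

\begin{remark}
Since $N(\Omega)\geq\gamma(\bd)/|\Omega|$, the existence of the state for one such excitation already bounds the perimeter of all shapes in a bounded hold-all domain. Note also that any bound $\dot\psi\leq C$ can replace non-degeneracy in the proof, with a different constant in \eqref{eq:nec}.
\end{remark}

\noindent\textbf{Linearized equation.} For the converse we need estimates whose constants do not depend on $\Omega$, which excludes elliptic regularity and Sobolev embeddings. We use a stationary barrier instead. Consider
\begin{equation}\label{eq:lin}
\partial_t(a\eta)-b\Delta\eta-V\cdot\nabla\eta=f\ \text{ in }Q,\qquad\partial_n\eta=q\ \text{ on }\Sigma,\qquad(a\eta)(0)=0,
\end{equation}
in the weak sense, with $\eta\in L^2(0,T;H^1)$ and $\partial_t(a\eta)\in L^2(0,T;(H^1)^*)$. Put
\[
\lambda=2b+6+\frac{12c^2}{b},\qquad E_\eta(x)=\Big(\int_0^T|\nabla\eta(x,t)|^2\dt\Big)^{1/2}.
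\]

\begin{asu}\label{asu:lin}
We have $\Omega\in\mathcal O$ and $N(\Omega)<\infty$. For some $r>0$ and some time-independent functions $V_*,f_*\geq0$:
\begin{itemize}
\item $\frac12\leq a\leq\frac32$ and $|\dot a|\leq1$;
\item $|V|\leq V_*$ and $[V_*^2]\leq b^2/4$;
\item $|f|\leq(1+3c^2/b)re^{\lambda t}+f_*$ and $[f_*]\leq br/8$;
\item $N(\Omega)\|q\|_{L^\infty(\Sigma)}\leq r/8$.
\end{itemize}
\end{asu}

\begin{proposition}\label{prop:lin}
Under Assumption~\ref{asu:lin}, problem \eqref{eq:lin} has a unique solution. There is $M=M(b,c,T)$ such that
\begin{equation}\label{eq:ball}
|\eta|\leq re^{\lambda t}\ \text{ a.e.\ in }Q,\qquad[E_\eta^2]\leq M^2r^2 .
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:form}, the data define a bounded function of time with values in $(H^1)^*$, and
\begin{equation}\label{eq:drift}
\int_\Omega|V||\nabla u||\phi|\dx\leq\frac b2\|\nabla u\|_{L^2}\|\phi\|_{H^1}.
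\end{equation}
The spatial form is therefore bounded and satisfies G\aa rding's inequality. Existence follows by Galerkin's method. Uniqueness and the tests below are justified by the chain rule in Appendix~\ref{app}.

\smallskip
\noindent\textbf{Pointwise bound.} Since $[V_*|\nabla W|]\leq\frac b2\|W\|_{\mathcal X}$, estimate \eqref{eq:alg} shows that
\[
W\mapsto\frac1b\,G\big((V_*|\nabla W|+f_*)\dx+b\|q\|_{L^\infty}\dg\big)
\]
is a contraction of $\mathcal X$ with constant $\frac12$. Its fixed point satisfies
\[
0\leq W\leq\frac2b[f_*]+2N(\Omega)\|q\|_{L^\infty}\leq\frac r2 .
\]
Let $S=e^{\lambda t}(r/2+W)$. In the weak sense, $\partial_nS\geq|q|$ and
\[
\partial_t(aS)-b\Delta S-V\cdot\nabla S\geq e^{\lambda t}\Big((\lambda a+\dot a)\Big(\frac r2+W\Big)-bW+f_*\Big)\geq|f|,
\]
because $\lambda a+\dot a\geq b+2+6c^2/b$. Thus $u=\pm\eta-S$ is a subsolution of the homogeneous problem. Testing with $u_+$ and using \eqref{eq:drift}, we get
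\[
\frac{\mathrm d}{\mathrm dt}\int_\Omega au_+^2\dx\leq(1+b)\int_\Omega u_+^2\dx,\qquad u_+(0)=0 .
\]
Hence $|\eta|\leq S\leq re^{\lambda t}$.

\smallskip
\noindent\textbf{Gradient bound.} For $\zeta=G\rho\in\mathcal Z$, testing with $\eta\zeta$ and dropping the nonnegative term at the final time gives
\[
b\int_\Omega\zeta E_\eta^2\dx\leq\int_Q\Big(\frac{b-\dot a}2\eta^2\zeta-\frac b2\eta^2\rho+(V\cdot\nabla\eta+f)\eta\zeta\Big)\dx\dt+b\int_\Sigma q\eta\zeta\dg\dt .
\]
We use $|\eta V\cdot\nabla\eta|\leq\frac b2|\nabla\eta|^2+\frac1{2b}V_*^2\eta^2$ and absorb the first part on the left. By the pointwise bound and Assumption~\ref{asu:lin}, every remaining term is at most $C(b,c,T)r^2$.
\end{proof}

We now turn to the nonlinear problem. As in \cite{MN}, we use the combination $b\dot\psi+c^2\psi$ and prove contractivity in a weaker norm than the one defining the ball.

\begin{theorem}\label{th:main}
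There are $\kappa_0,\kappa_1>0$, depending only on $b,c,k,\sigma,T$, such that \eqref{eq:main} holds for all $\Omega\in\mathcal O$. If $N(\Omega)<\infty$ and $N(\Omega)\|g\|_{\mathcal G}\leq\kappa_0$, then \eqref{eq:state} has a regular solution with
\begin{equation}\label{eq:bounds}
|2k\dot\psi|\leq\tfrac12,\qquad|2k\ddot\psi|\leq1,\qquad(1+2\sigma)\big(|\nabla\psi|+|\nabla\dot\psi|\big)\leq V_*,
\end{equation}
where $V_*$ is independent of time and $[V_*^2]\leq b^2/4$.
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop:nec} with $g=rt^2/2$ and $\tau=T$. In the rest of the proof, constants depend only on $b,c,k,\sigma,T$. For $r\in(0,1)$, let $\mathcal B$ be the set of functions in $L^2(0,T;H^1)$ that satisfy \eqref{eq:ball}. It is nonempty, bounded, closed, and convex, and hence weakly compact.

\smallskip
\noindent\textbf{Self-mapping.} Given $y\in\mathcal B$, define $\psi$ by $b\ddot\psi+c^2\dot\psi=y$ and $\psi(0)=\dot\psi(0)=0$. From $\dot\psi=\frac1b\int_0^te^{-c^2(t-s)/b}y\ds$ we obtain
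\[
|\dot\psi|\leq\frac{re^{\lambda t}}{c^2},\qquad|\ddot\psi|\leq\frac{2re^{\lambda t}}b,\qquad|\nabla\psi|+|\nabla\dot\psi|\leq CE_y .
\]
For small $r$, the bounds \eqref{eq:bounds} therefore hold with $V_*=CE_y$. Let $\eta$ solve \eqref{eq:lin} with
\begin{gather*}
a=1-2k\dot\psi,\qquad V=2\sigma\nabla\psi,\qquad q=b\ddot g+c^2\dot g,\\
f=c^2\partial_t(a\dot\psi)+\hat f,\qquad\hat f=2\sigma\big(b|\nabla\dot\psi|^2-c^2\nabla\psi\cdot\nabla\dot\psi\big).
\end{gather*}
Here $|c^2\partial_t(a\dot\psi)|\leq(1+3c^2/b)re^{\lambda t}$ and $|\hat f|\leq f_*:=CE_y^2$, with $[f_*]\leq Cr^2$. So Assumption~\ref{asu:lin} holds if $r$ is small and
\[
N(\Omega)\|g\|_{\mathcal G}\leq\kappa_0:=\frac r{8(b+c^2T)} .
\]
By Proposition~\ref{prop:lin}, the map $y\mapsto\eta$ takes $\mathcal B$ into itself.

\smallskip
\noindent\textbf{Contractivity.} Put $z=\int_0^ty\ds=b\dot\psi+c^2\psi$ and $Z=\int_0^t\eta\ds$. For $y_1,y_2\in\mathcal B$, write $\delta z=z_1-z_2$, and likewise for other quantities. Integrating \eqref{eq:lin} in time and subtracting, we find
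\[
a_1\partial_t\delta Z-b\Delta\delta Z=f_0+f_1,\qquad\partial_n\delta Z=0,
\]
where $f_0=c^2\delta(a\dot\psi)-\eta_2\,\delta a$ and
\[
f_1=V_1\cdot\nabla\delta Z+\int_0^t\big(\delta V\cdot\nabla\eta_2-\dot V_1\cdot\nabla\delta Z+\delta\hat f\big)\ds .
\]
The maps $z\mapsto\psi$ and $z\mapsto\dot\psi$ act only in time and are bounded on $L^2(0,t)$. Consequently $|f_0|\leq C|\delta\dot\psi|$ and
\[
|f_1|\leq CE\,\Big(|\nabla\delta Z|+\Big(\int_0^t\big(|\nabla\delta Z|^2+|\nabla\delta z|^2\big)\ds\Big)^{1/2}\Big),\qquad E=E_{y_1}+E_{y_2}+E_{\eta_2}.
\]
By \eqref{eq:form}, $\|E\phi\|_{L^2}\leq3Mr\|\phi\|_{H^1}$. Let $e_z(t)=\|\delta z(t)\|^2_{L^2}+\int_0^t\|\nabla\delta z\|^2_{L^2}\ds$, and define $e_Z$ in the same way. Testing with $\delta Z$ gives
\[
e_Z(t)\leq C\int_0^t(e_Z+e_z)\ds+Cr\big(e_Z(t)+e_z(t)\big).
\]
Decrease $r$ so that $Cr\leq\frac18$. Then $\sup_te^{-8Ct}e_Z\leq\frac13\sup_te^{-8Ct}e_z$. The metric $(\sup_te^{-8Ct}e_z)^{1/2}$ is complete on $\mathcal B$ by weak compactness, so there is a fixed point $\eta=y$.

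At the fixed point, $\eta-c^2\dot\psi=b\ddot\psi$. After division by $b$, equation \eqref{eq:lin} becomes
\[
\partial_t\big(a\ddot\psi-2\sigma\nabla\psi\cdot\nabla\dot\psi\big)-\Delta(b\ddot\psi+c^2\dot\psi)=0,\qquad\partial_n(b\ddot\psi+c^2\dot\psi)=b\ddot g+c^2\dot g,
\]
with $(a\ddot\psi)(0)=0$. Two integrations in time yield \eqref{eq:weak}.
\end{proof}

\subsection{Uniqueness and shape deformations}
Let $X=W^{1,\infty}(0,T;L^2(\Omega))\cap H^1(0,T;H^1)$. The next lemma is a relative energy estimate; see \cite{Fritz} for this technique in the Westervelt case.

\begin{lemma}\label{lem:stab}
Let $\psi$ be the solution from Theorem~\ref{th:main}. Let $\tilde\psi$ be regular and non-degenerate, and suppose that it satisfies the usual weak form of \eqref{eq:state} with an additional source $R\in L^2(0,T;(H^1)^*)$. Then
\[
\|\psi-\tilde\psi\|_X\leq C\|R\|_{L^2(0,T;(H^1)^*)},
\]
where $C$ depends only on $b,c,k,\sigma,T$ and a bound for $\|\partial_t\tilde\psi\|_{L^\infty(Q)}$. In particular, $\psi$ is the only regular non-degenerate solution.
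\end{lemma}

\begin{proof}
Let $\xi=\psi-\tilde\psi$, $a=1-2k\dot\psi$, $\tilde a=1-2k\partial_t\tilde\psi$, and $V=2\sigma\nabla\psi$. The leading terms of the two equations differ by $\partial_t(a\dot\xi+k\dot\xi^2)$, and $2k\dot\xi=\tilde a-a$. Testing with $\dot\xi(t)\in\mathcal V$ therefore gives
\begin{multline*}
\frac{\mathrm d}{\mathrm dt}\int_\Omega\Big(\frac{a+2\tilde a}6\dot\xi^2+\frac{c^2}2|\nabla\xi|^2\Big)\dx+b\|\nabla\dot\xi\|^2_{L^2}\\
=\int_\Omega\Big(V\cdot\nabla\dot\xi+\dot V\cdot\nabla\xi-2\sigma\nabla\xi\cdot\nabla\dot\xi-\frac{\dot a}2\dot\xi\Big)\dot\xi\dx-R(\dot\xi).
\end{multline*}
By \eqref{eq:bounds} and \eqref{eq:form}, the right-hand side is at most
\[
\frac b2\|\dot\xi\|^2_{H^1}+C\big(\|\nabla\xi\|_{L^2}+\|\dot\xi\|_{L^2}+\|R\|_{(H^1)^*}\big)\|\dot\xi\|_{H^1}.
\]
Since $a+2\tilde a\geq\frac12$, Young's and Gronwall's inequalities finish the proof.
\end{proof}

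For $h\in C^1_c(\R^l;\R^l)$ and small $|d|$, let $F_d=\mathrm{id}+dh$ and $\Omega_d=F_d(\Omega)$. By \eqref{eq:main}, a smallness condition that is uniform for $|d|\leq d_0$ exists if and only if
\begin{equation}\label{eq:unif}
N_*:=\sup_{|d|\leq d_0}N(\Omega_d)<\infty .
\end{equation}
No further condition on the shape is needed for differentiability. For data $g_d$ and states $\psi_d$ on $\Omega_d$, write $g^d=g_d\circ F_d$ and $\psi^d=\psi_d\circ F_d$, and omit the index when $d=0$.

\begin{theorem}\label{th:shape}
Let $\Omega\in\mathcal O$ satisfy \eqref{eq:unif} and let $N_*\|g_d\|_{\mathcal G}\leq\kappa_0$. Then, for small $|d|$,
\begin{equation}\label{eq:lip}
\|\psi^d-\psi\|_X\leq C\big(|d|+\|g^d-g\|_{\mathcal G}\big),
\end{equation}
with $C$ independent of $d$. Suppose further that $d\mapsto g^d\in\mathcal G$ is differentiable at $0$, that $h=0$ on $D_S$, and that the targets in \eqref{eq:costs} are square integrable. Then $J$, $J_T$, and $J_{\mathrm p}$ have Eulerian derivatives in the direction $h$.
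\end{theorem}

\begin{proof}
Pulling the weak form back to $\Omega$ introduces three factors: $I_d=\det DF_d$ in the terms without gradients, $M_d=I_d(DF_d)^{-1}(DF_d)^{-T}$ in the products of gradients, and the tangential Jacobian of $F_d$ on $\bd$. Each equals $1$ or the identity matrix at $d=0$ and is differentiable in $d$, uniformly in $x$. Hence $\psi^d$ solves the problem on $\Omega$ with datum $g$ up to a source $R_d$, where
\[
|R_d(\phi)|\leq C|d|\int_\Omega\big((1+U_d^2)|\phi|+U_d|\nabla\phi|\big)\dx+C\big(|d|+\|g^d-g\|_{\mathcal G}\big)\int_{\bd}|\phi|\dg .
\]
Here $U_d$ is the pullback of the function $V_*$ in \eqref{eq:bounds} for $\Omega_d$. By \eqref{eq:form} on $\Omega_d$ and on $\Omega$, both integrals are at most $C\|\phi\|_{H^1}$. Lemma~\ref{lem:stab} gives \eqref{eq:lip}.

Under the further assumptions, $(\psi^d-\psi)/d$ is bounded in $H^1(0,T;H^1)$. Subtract the identities \eqref{eq:weak} for $\psi^d$ and $\psi$, divide by $d$, and pass to the limit along a weakly convergent sequence. The terms containing difference quotients of the three factors or of $g^d$ have limits that do not depend on the sequence. The remaining quadratic terms are products of a strongly and a weakly convergent sequence in $L^2(Q)$. The difference $\xi$ of two weak limit points thus satisfies $\xi(0)=0$ and
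\[
a\dot\xi-V\cdot\nabla\xi-\Delta\Big(b\xi+c^2\int_0^t\xi\ds\Big)=0
\]
with homogeneous Neumann data, where $a$ and $V$ are as in Lemma~\ref{lem:stab}. By \eqref{eq:form}, this identity holds in $H^1(0,T;(H^1)^*)$, and $(a\dot\xi)(0)=0$. We differentiate it, test with $\dot\xi$, and estimate as in Lemma~\ref{lem:stab} to get $\xi=0$. So the difference quotients converge weakly. Each functional in \eqref{eq:costs} is a continuous quadratic function of $\psi^d\in H^1(0,T;H^1)$, and the claim follows.
\end{proof}

\section{Minimal regularity of the boundary}\label{sec:reg}
It remains to decide when $N(\Omega)$ is finite. Time plays no role in this question, and in the proofs below $t$ denotes a level. We use the truncation method of De Giorgi and Stampacchia. Let $w=G\nu$, where $0\leq\nu\leq\gamma|_{\bd}$ and $\nu\in(H^1)^*$. For $t\geq0$ and $\tau>0$, set
\[
\mu(t)=\gamma(\{x\in\bd:w(x)>t\}),\qquad\phi_{t,\tau}=\min\{(w-t)_+/\tau,1\}.
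\]
Testing with $\phi_{t,\tau}$ and using $w\geq\tau\phi_{t,\tau}$ gives
\begin{equation}\label{eq:trunc}
\|\phi_{t,\tau}\|^2_{H^1}\leq\mu(t)/\tau .
\end{equation}
In particular, $\mu(t)=0$ implies $w\leq t$ in $\Omega$.

\begin{theorem}\label{th:sob}
Let $\Omega$ be a $W^{1,p}$ domain, with $p\geq2$ if $l=2$ and $p>4$ if $l=3$. Then $N(\Omega)$ is bounded in terms of $p$, the number of charts, their bi-Lipschitz constants, and the $W^{1,p}$ norms of their graphs. In particular, \eqref{eq:unif} holds for every $h\in C_c^1(\R^l;\R^l)$ with some $d_0>0$, and Theorems~\ref{th:main} and~\ref{th:shape} apply.
\end{theorem}

\begin{proof}
By monotone convergence, it suffices to bound $w=G\nu$ independently of $\nu$ as above. Let $(\Phi_i,\varphi_i)$ be finitely many charts covering $\bd$, and put $l'=l-1$ and $\Lambda_i=(1+|\nabla\varphi_i|^2)^{1/2}$. Define
\[
\omega_j=2^{-j}+\max_{i,I}\,\operatorname{osc}_I\varphi_i,\qquad
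A_j=\max_i\sup_{|Y|\leq2^{-l'j}}\int_Y\Lambda_i\dx',
\]
where $I$ runs over the dyadic cubes of side $2^{-j}$ in $(0,1)^{l'}$ and $Y$ over measurable subsets. Morrey's inequality gives $j_0$ such that $\omega_j\leq1$ for $j\geq j_0$.

\smallskip
\noindent\textbf{A trace inequality at each scale.} We work in one chart and denote the trace of $\phi\in H^1$ by $\phi^\sharp(x')$. For $j\geq j_0$, the box $I\times(\inf_I\varphi-\omega_j,\inf_I\varphi)$ lies below the graph and has diameter at most $C\omega_j$. Each of its points is within vertical distance $2\omega_j$ of the graph. Let $\bar\phi$ be the mean of $\phi$ over the box. Integrating along vertical lines, averaging over the height of the box, and using Poincar\'e's inequality in the box, we obtain
\[
\int_I|\phi^\sharp-\bar\phi|^2\dx'\leq C\omega_j\int_I\int_0^{\varphi(x')}|\nabla\phi|^2\,\mathrm dx_l\dx'.
\]
If $\phi^\sharp$ vanishes on half of $I$, the left-hand side is at least $|I|\bar\phi^2/2$. Summing over $I$ therefore gives
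\begin{equation}\label{eq:scale}
\int|\phi^\sharp|^2\dx'\leq C\omega_j\|\nabla\phi\|^2_{L^2(\Omega)}\qquad\text{if }|\{\phi^\sharp\neq0\}|\leq2^{-l'j-1}.
\end{equation}

\noindent\textbf{Iteration.} Let $P(t)$ be the sum of $|\{w^\sharp>t\}|$ over all charts. By \eqref{eq:trace} and \eqref{eq:trunc}, $P(\tau)\leq C\gamma(\bd)/\tau$. So $P(t_{j_0})\leq2^{-l'j_0-1}$ for some $t_{j_0}\leq C$. Suppose that $P(t_j)\leq2^{-l'j-1}$. Then $\mu(t_j)\leq CA_j$, and \eqref{eq:scale} and \eqref{eq:trunc} for $\phi_{t_j,\tau}$ yield
\[
P(t_j+\tau)\leq C\omega_jA_j/\tau .
\]
The induction thus continues with $t_{j+1}=t_j+C2^{l'j}\omega_jA_j$. If the levels converge, then $P$ and $\mu$ vanish at their limit. Hence
\[
N(\Omega)\leq C+C\sum_{j\geq j_0}2^{l'j}\omega_jA_j .
\]
Morrey's and H\"older's inequalities give $\omega_j\leq C2^{-j(1-l'/p)}$ and $A_j\leq C2^{-l'j(1-1/p)}$. The series therefore converges if $p>2l'$.

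In the remaining case $l'=1$, $p=2$, we have $\omega_j\leq2A_j$. With $\Lambda_i^*$ the decreasing rearrangement of $\Lambda_i$, Hardy's inequality gives
\[
\sum_j2^jA_j^2\leq2\sum_i\int_0^1\Big(\frac1s\int_0^s\Lambda_i^*\Big)^2\ds\leq8\sum_i\|\Lambda_i\|^2_{L^2}.
\]
The last assertion follows by using the charts $(F_d\circ\Phi_i,\varphi_i)$ for $\Omega_d$.
\end{proof}

These exponents cannot be improved, and H\"older regularity cannot replace them.

\begin{theorem}\label{th:sharp}
Let $l\in\{2,3\}$. In each of the following classes there is a domain $\Omega\in\mathcal O$, smooth except at one boundary point, with $N(\Omega)=\infty$:
\begin{enumerate}
\item[(i)] domains of class $W^{1,p}$ for all $1<p<2$ if $l=2$, or of class $W^{1,4}$ if $l=3$;
\item[(ii)] domains of class $C^{0,\alpha}$ for all $\alpha<1$.
\end{enumerate}
On these domains, for every $r>0$, problem \eqref{eq:state} with $g=rt^2$ has no non-degenerate weak solution on any time interval.
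\end{theorem}

\begin{proof}
By Proposition~\ref{prop:nec}, only $N(\Omega)=\infty$ has to be shown.

(i) Put $L(s)=\log(1/s)$ and $f(s)=s^2L(s)$. Let $\Omega\subset\{0<x_l<e^{-2}\}$ be bounded, smooth away from the origin, and equal to $\{|x'|<f(x_l)\}$ for small $x_l$. Near the origin, its boundary is the graph of $f^{-1}(|x'|)$. This function is in $W^{1,p}$ exactly when $\int_0(f')^{1-p}f^{l-2}\ds<\infty$. That holds for $p<2(l-1)$. It also holds for $l=3$, $p=4$, where the integrand is comparable to $1/(sL^2)$.

The function $u=\log L$ satisfies $u'=-1/(sL)$ and $u''=(L-1)/(sL)^2$. So $u-u''$ is bounded above on $(0,e^{-2})$, and $|u'|f'\leq2$. Let $u_\epsilon$ equal $u$ for $s\geq\epsilon$, and equal the second-order Taylor polynomial of $u$ at $\epsilon$ for $s<\epsilon$. On $(0,\epsilon)$,
\[
u_\epsilon\leq u(\epsilon)+1,\qquad u_\epsilon''=u''(\epsilon),\qquad|u_\epsilon'|f'\leq2|u'(\epsilon)|f'(\epsilon)\leq4 .
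\]
Thus $v=u_\epsilon(x_l)\in C^2(\overline\Omega)$ satisfies $v-\Delta v\leq C$ and $|\partial_nv|\leq C$, uniformly for small $\epsilon$. Let $\zeta=G\rho\in\mathcal Z$. Since $\zeta$ is bounded, we may apply Green's formula on $\Omega\cap\{x_l>s\}$ and let $s\to0$. This gives
\[
\int_\Omega v\rho\dx=(v,\zeta)_{H^1}=\int_\Omega(v-\Delta v)\zeta\dx+\int_{\bd}\zeta\,\partial_nv\dg\leq C(1+N(\Omega)).
\]
Hence $\log\log(1/\epsilon)\leq\sup v\leq C(1+N(\Omega))$ for all small $\epsilon$.

(ii) For $j\geq2$, let $r_j=\exp(-4^j)$ and choose $\varphi_j\in C_c^\infty(\{r_j/2<|x'|<r_j\})$ with
\[
\int|\nabla\varphi_j|\dx'=2^{-j},\qquad\|\varphi_j\|_{C^{0,1-1/j}}\leq r_j .
\]
A suitable multiple of a cutoff of $\sin(mx_1)$ has these properties if $m$ is large. Take a smooth bounded domain that coincides with $\{x_l<0\}$ in the unit ball, and replace the flat piece by the graph of $\sum_j\varphi_j$. The resulting domain has finite surface area and the stated regularity. The function
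\[
\phi_j=\min\Big\{1,\frac{(\log(1/|x|))_+}{\log(1/(2r_j))}\Big\}
\]
equals $1$ on a part of $\bd$ of measure at least $2^{-j}$, while $\|\phi_j\|^2_{H^1}\leq C4^{-j}$. By \eqref{eq:form}, $N(\Omega)\geq2^j/C$ for every $j$.
\end{proof}

\section{Loss of solvability under smooth deformations}\label{sec:unstable}
For the domains of Theorem~\ref{th:sob}, condition \eqref{eq:unif} holds automatically. We now show that it does not follow from $N(\Omega)<\infty$. In this section,
\[
F_d(x_1,x_2)=((1+d)x_1,(1-d)x_2),\qquad|d|\leq\tfrac12,
\]
and $x_3$ is left unchanged if $l=3$. On any bounded set, $F_d$ has the form $\mathrm{id}+dh$ with $h\in C_c^\infty$. By a polygon we mean a bounded Lipschitz domain in $\R^2$, possibly multiply connected, with piecewise linear boundary.

The building block is a chain of reservoirs. Each raises the potential by a small amount, and between consecutive reservoirs a fraction of the potential leaks away through a ladder of $L$ thin tubes. Without deformation this fraction is $2^{-L}$. After deformation it is $\beta^L$ with $\beta<\frac12$, so the potential can accumulate much further.

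\begin{proposition}\label{prop:block}
Let $B$ be a disc, let $\Omega'$ be a polygon such that $\Omega'\cap B$ is the lower half of $B$, and let $0<\delta<\frac12$. There is a polygon $\Omega''\supset\Omega'$ with $\Omega''\setminus\Omega'\Subset B$ and $\gamma(\bd'\,\triangle\,\bd'')\leq\delta$, such that
\begin{enumerate}
\item[(i)] $N(\Omega'')\leq N(\Omega')+5\delta$;
\item[(ii)] $N(F_d(\Omega))\geq1/\delta$ for all $d\in[-\frac12,-\delta]$ and all $\Omega\in\mathcal O$ with $\Omega\cap B=\Omega''\cap B$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume that $B$ is centered at the origin. The parameters are chosen in this order: large integers $L$ and $\bar\jmath$, a small $\theta$, a large $A$, and a small $\epsilon$.

\smallskip
\noindent\textbf{Construction.} The \emph{cells} are
\begin{align*}
R_j&=(4j,4j+1)\times(1,2L),&&0\leq j\leq\bar\jmath,\\
Y_{j,i}&=(4j-2,4j-1)\times(2i-1,2i),&&1\leq j\leq\bar\jmath,\ 1\leq i\leq L .
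\end{align*}
Number them by $v=1,\dots,\bar v$ in the order $R_0,Y_{1,1},\dots,Y_{1,L},R_1,Y_{2,1},\dots,R_{\bar\jmath}$. Call the line $x_2=0$ the \emph{ground}. We add straight rectangular \emph{tubes} of length one, placed as in Figure~\ref{fig}:
\begin{itemize}
\item vertical ones from $R_0$ and each $Y_{j,1}$ to the ground, and from $Y_{j,i}$ to $Y_{j,i-1}$ for $i\geq2$;
\item horizontal ones from each $Y_{j,i}$ to $R_{j-1}$, and from $R_j$ to $Y_{j,L}$ for $j\geq1$.
\end{itemize}
Every tube leads to the ground or to a cell with a smaller number. A tube $\mathsf T$ that starts at cell $v(\mathsf T)$ has width $\epsilon\theta^{v(\mathsf T)}$. Its short sides are its \emph{mouths}, and its long sides are its \emph{walls}.

For $j\geq1$, replace the top side of $R_j$ by a zigzag graph in $\{2L\leq x_2\leq2L+1\}$, so that the perimeter of $R_j$ becomes $A\theta^v$, where $v$ is its number. Finally, scale the whole configuration by
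\[
s=\alpha\epsilon/A,\qquad\text{where }\alpha=\delta2^{-L},
\]
and attach it to $\Omega'$ along the mouths on the ground. This defines $\Omega''$. Let $\Pi=\Omega''\setminus\overline{\Omega'}$ and $\Gamma=\bd''\setminus\bd'$. Then $\operatorname{diam}\Pi$ and $\gamma(\bd'\,\triangle\,\bd'')$ are $O(\epsilon)$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.5]
\fill[gray!25] (-1,-1) rectangle (10,0);
\node at (4.5,-0.5) {\small$\Omega'$};
\foreach \x in {0,1,2}{\draw (4*\x,1) rectangle (4*\x+1,6);\node at (4*\x+0.5,6.6) {\small$R_{\x}$};}
\draw[->] (0.5,1)--(0.5,0);
\foreach \x in {1,2}{\draw[->] (4*\x,5.5)--(4*\x-1,5.5);
\foreach \y in {1,2,3}{\draw (4*\x-2,2*\y-1) rectangle (4*\x-1,2*\y);
\draw[->] (4*\x-1.5,2*\y-1)--(4*\x-1.5,2*\y-2);
\draw[->] (4*\x-2,2*\y-0.5)--(4*\x-3,2*\y-0.5);}}
\end{tikzpicture}
\caption{Cells and tubes (arrows) for $L=3$ and $\bar\jmath=2$, without the zigzags.}\label{fig}
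\end{figure}

\noindent\textbf{The associated network.} Let $m=(1+d)/(1-d)$. The map $F_d$ multiplies the ratio of width to length of a tube by $m_{\mathsf T}=m$ if it is vertical, and by $m_{\mathsf T}=1/m$ if it is horizontal. Let $\pi_v$ be the perimeter of cell $v$ plus the total length of the tubes adjacent to it, measured after applying $F_d$ but without the scaling by $s$. Define $U^d=(U_v)$ by Kirchhoff's equations
\begin{equation}\label{eq:kirch}
\sum_{\mathsf T\text{ adjacent to }v}\theta^{v(\mathsf T)-v}m_{\mathsf T}\,(U_v-U_{v'})=\frac{\alpha\pi_v}{A\theta^v},\qquad v=1,\dots,\bar v.
\end{equation}
Here $v'$ is the other end of $\mathsf T$, and $U_{v'}=0$ on the ground.

Tubes that end at $v$ have coefficients $O(\theta)$ in \eqref{eq:kirch}. Without them, the matrix is triangular with diagonal entries at least $\frac13$. Up to $O(A^{-1}\theta^{-\bar v})$, the right-hand side vanishes at all cells except $R_1,\dots,R_{\bar\jmath}$. At $R_j$ it equals, with the same error, a number $\alpha_j\in[\alpha/2,3\alpha/2]$, and $\alpha_j=\alpha$ if $d=0$. For small $\theta$ and $A\geq\theta^{-\bar v}$, the vector $U^d$ therefore differs by $O(\theta+A^{-1}\theta^{-\bar v})$ from the solution of
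\[
u_{R_0}=0,\qquad u_{Y_{j,i}}=\beta u_{Y_{j,i-1}}+(1-\beta)u_{R_{j-1}},\qquad u_{R_j}=u_{Y_{j,L}}+m\alpha_j,
\]
where $\beta=m^2/(1+m^2)$ and $u_{Y_{j,0}}=0$. The implied constants depend only on $L$ and $\bar\jmath$. Solving the middle equation gives
\[
u_{Y_{j,i}}=(1-\beta^i)u_{R_{j-1}},\qquad u_{R_j}=(1-\beta^L)u_{R_{j-1}}+m\alpha_j .
\]
If $d=0$, then $\beta=\frac12$ and all these values are at most $\alpha2^L=\delta$. If $-\frac12\leq d\leq-\delta$, then $\beta\leq\beta_\delta<\frac12$ and
\[
u_{R_{\bar\jmath}}\geq\frac\alpha6\sum_{j=0}^{\bar\jmath-1}(1-\beta_\delta^L)^j\longrightarrow\frac\delta6(2\beta_\delta)^{-L}\qquad\text{as }\bar\jmath\to\infty .
\]
Choose $L$ and then $\bar\jmath$ so that this lower bound exceeds $3/\delta$. Then fix $\theta$ so small that, for all sufficiently large $A$,
\begin{equation}\label{eq:gap}
\max_vU^0_v\leq2\delta,\qquad U^d_{\bar v}\geq2/\delta\quad\text{for }-\tfrac12\leq d\leq-\delta .
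\end{equation}
From now on, $C$ denotes constants independent of $\epsilon$, $d$, and the domain $\Omega$ in (ii). Constants denoted by $C_0$ are also independent of $A$.

\smallskip
\noindent\textbf{Estimates in cells and tubes.} Write $Y_v$ for the scaled cell with number $v$. Let $\av\phi_v$ and $\av\phi_e$ be the means of $\phi$ over $Y_v$ and over a mouth $e$. The unscaled cells do not depend on $\epsilon$. The trace and Poincar\'e inequalities, followed by H\"older's inequality on a mouth $e\subset\partial Y_v$, give
\begin{equation}\label{eq:cell}
s^{-1/4}\|\phi-\av\phi_v\|_{L^4(\partial Y_v)}+\epsilon^{1/4}|\av\phi_e-\av\phi_v|\leq C\|\nabla\phi\|_{L^2(Y_v)} .
\end{equation}
The same holds after applying $F_d$. Mapping a tube $\mathsf T$ with mouths $e,e'$ onto the unit square increases the Dirichlet integral by a factor of at most $\epsilon^{-1}\theta^{-\bar v}$. Hence
\begin{equation}\label{eq:tube}
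s^{-1/4}\|\phi-\av\phi_e\|_{L^4(\text{walls of }\mathsf T)}+|\av\phi_e-\av\phi_{e'}|\leq C_0\epsilon^{-1/2}\|\nabla\phi\|_{L^2(\mathsf T)} .
\end{equation}
A mouth $e$ on the ground has length comparable to $\epsilon^2$. The trace embedding into $L^8(\bd')$ thus gives
\begin{equation}\label{eq:ground}
|\av\phi_e|\leq C\epsilon^{-1/4}\|\phi\|_{H^1(\Omega')} .
\end{equation}

\noindent\textbf{Comparison with the network.} Let $\Omega$ be as in (ii), let $|d|\leq\frac12$, and suppose that $N(F_d(\Omega))<\infty$. Let $w$ be the potential of $F_d(\Omega)$. In this step and the next, all sets are replaced by their images under $F_d$. Suppose that
\begin{equation}\label{eq:energy}
\|w\|_{L^2(\Pi)}+\sum_v\|\nabla w\|_{L^2(Y_v)}\leq M_1\epsilon^{1/2}
\end{equation}
for some $M_1\geq1$. Let $\chi_v$ equal $1$ on $Y_v$, decrease linearly to $0$ along the adjacent tubes, and vanish elsewhere. Testing \eqref{eq:w} with $\chi_v$ gives
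\[
\sum_{\mathsf T\text{ adjacent to }v}\epsilon\theta^{v(\mathsf T)}m_{\mathsf T}\big(\av w_e-\av w_{e'}\big)+\int_\Pi w\chi_v\dx=s\big(\pi_v+O(\epsilon)\big),
\]
where $e$ is the mouth of $\mathsf T$ on $Y_v$ and $e'$ is the other one. The volume integral is $O(M_1\epsilon^{3/2})$. Divide by $\epsilon\theta^v$ and use \eqref{eq:cell}. It follows that the means $\av w_v$ solve \eqref{eq:kirch} up to $O(M_1\epsilon^{1/4})$, with the means over the ground mouths as boundary values. By the discrete maximum principle,
\begin{equation}\label{eq:compare}
\min_e\av w_e-CM_1\epsilon^{1/4}\leq\av w_v-U_v^d\leq\max_e\av w_e+CM_1\epsilon^{1/4},
\end{equation}
where $e$ runs over the mouths on the ground.

\smallskip
\noindent\textbf{Proof of (ii).} We may assume $N_d:=N(F_d(\Omega))<\infty$, so that $0\leq w\leq N_d$. The function $\chi=\sum_v\chi_v$ equals $1$ on all cells. Testing with $w\chi^2$ yields
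\[
\int\chi^2|\nabla w|^2\dx\leq4N_d^2\int|\nabla\chi|^2\dx+2N_d\,\gamma(\Gamma)\leq C(1+N_d)^2\epsilon .
\]
So \eqref{eq:energy} holds with $M_1=C(1+N_d)$. By \eqref{eq:compare} and \eqref{eq:gap},
\[
N_d\geq\av w_{\bar v}\geq2/\delta-C\epsilon^{1/4}(1+N_d).
\]
Once $C\epsilon^{1/4}\leq\frac12$, this implies $N_d\geq1/\delta$.

\smallskip
\noindent\textbf{Proof of (i).} Let $w'$ and $w$ be the potentials of $\Omega'$ and $\Omega''$, which exist by Theorem~\ref{th:sob}. Near the origin, $w'$ is smooth up to the flat boundary. Its even reflection is Lipschitz and extends it to $\Omega''$, with $\|w'\|_{H^1(\Pi)}\leq C\epsilon$. For $\phi\in H^1(\Omega'')$,
\[
(w-w',\phi)_{H^1(\Omega'')}=\int_\Gamma\phi\dg-\sum_{e\text{ on the ground}}\int_e\phi\dg-(w',\phi)_{H^1(\Pi)} .
\]
Applying \eqref{eq:cell}--\eqref{eq:ground} along paths from the ground gives $\|\phi\|_{L^1(\Gamma)}\leq Cs\epsilon^{-1/2}\|\phi\|_{H^1(\Omega'')}$. Therefore
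\begin{equation}\label{eq:close}
\|w-w'\|_{H^1(\Omega'')}\leq C\epsilon^{1/2}.
\end{equation}
So \eqref{eq:energy} holds with $M_1=C$, and \eqref{eq:ground} gives $\av w_e\leq N(\Omega')+C\epsilon^{1/4}$ on the ground. For small $\epsilon$, \eqref{eq:compare} and \eqref{eq:gap} now show that $\av w_v\leq N(\Omega')+3\delta$ for all $v$.

To pass from means to a pointwise bound, put $t_*=N(\Omega')+4\delta$ and let $\phi=\phi_{t,\tau}$ with $t\geq t_*$, as in \eqref{eq:trunc}. By Poincar\'e's inequality and \eqref{eq:energy}, the mean of $|w-\av w_v|^2$ over $Y_v$ is $O(\epsilon)$. For small $\epsilon$, the function $\phi$ therefore vanishes on half of every cell, and so $|\av\phi_v|\leq C\|\nabla\phi\|_{L^2(Y_v)}$. Every tube has a mouth on a cell. Thus \eqref{eq:cell}, \eqref{eq:tube}, and the trace inequality on $\Omega'$ give
\[
\|\phi\|_{L^4(\bd'')}\leq\big(C_0s^{1/4}\epsilon^{-1/2}+C\big)\|\phi\|_{H^1}\leq C_0(A\epsilon)^{-1/4}\|\phi\|_{H^1}
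\]
for small $\epsilon$. Together with \eqref{eq:trunc}, this yields
\[
\mu(t+\tau)\leq\frac{C_0}{A\epsilon}\,\frac{\mu(t)^2}{\tau^2}\qquad(t\geq t_*,\ \tau>0).
\]
By \eqref{eq:close} and $\gamma(\Gamma)\leq C_0sA$, we also have, for small $\epsilon$,
\[
\mu(t_*)\leq\gamma(\Gamma)+(4\delta)^{-4}\|w-w'\|^4_{L^4(\bd')}\leq C_0\epsilon .
\]
Stampacchia's lemma gives $w\leq t_*+C_0A^{-1/2}$. We fix $A$ so that \eqref{eq:gap} holds and $C_0A^{-1/2}\leq\delta$, and then take $\epsilon$ small enough.
\end{proof}

\begin{theorem}\label{th:unstable}
For $l=2$ and $l=3$ there is $\Omega\in\mathcal O$, locally Lipschitz outside a point or a segment, respectively, such that
\[
N(\Omega)<\infty,\qquad N(F_d(\Omega))=\infty\quad\text{for all }0<|d|\leq\tfrac12 .
\]
Thus \eqref{eq:state} has a unique regular non-degenerate solution on $\Omega$ for all small $g\in\mathcal G$. On each of the domains $F_d(\Omega)$, $0<|d|\leq\frac12$, and for every $r>0$, the excitation $g=rt^2$ admits no non-degenerate weak solution on any time interval.
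\end{theorem}

\begin{proof}
Let $l=2$ and start from the square $(-1,0)^2$. For $i=2,3,\dots$, apply Proposition~\ref{prop:block} with $\delta=2^{-i}$ in the disc of radius $2^{-i-2}$ around $(-2^{-i},0)$. Then apply its mirror image across $x_1=x_2$ in the disc of the same radius around $(0,-2^{-i})$. All these discs are disjoint. We obtain increasing polygons $\Omega^i$ with bounded perimeters and $\sup_iN(\Omega^i)<\infty$. Their union $\Omega$ is locally a polygon away from the origin, and it belongs to $\mathcal O$.

The reflection conjugates $F_d$ to $F_{-d}$. Hence $N(F_d(\Omega))\geq2^i$ whenever $2^{-i}\leq|d|\leq\frac12$, and so $N(F_d(\Omega))=\infty$ for $d\neq0$.

The potentials $w_i$ of $\Omega^i$ are uniformly bounded, and $\|w_i\|^2_{H^1(\Omega^i)}\leq N(\Omega^i)\gamma(\bd^i)$. Extend $w_i$ and $\nabla w_i$ by zero. Every compact subset of $\Omega$ lies in some $\Omega^i$, so along a subsequence these extensions converge weakly in $L^2(\Omega)$ to $w$ and $\nabla w$ for some $w\in\mathcal V$. Since $\gamma(\bd^i\,\triangle\,\bd)\to0$, we obtain $(w,\phi)_{H^1}=\int_{\bd}\phi\dg$ for all $\phi\in\mathcal V$. Thus $N(\Omega)<\infty$.

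For $l=3$, take $\Omega\times(0,1)$. Its potential $w(x')+\cosh(x_3-\frac12)/\sinh\frac12$ is bounded. Using only those $\zeta\in\mathcal Z$ that are independent of $x_3$ shows that $N(F_d(\Omega)\times(0,1))\geq N(F_d(\Omega))=\infty$. The statements on \eqref{eq:state} follow from Theorem~\ref{th:main}, Lemma~\ref{lem:stab}, and Proposition~\ref{prop:nec}.
\end{proof}

\begin{remark}
The effect is already visible on polygons. The domains $\Omega^i$ satisfy $\inf_ir_*(\Omega^i)>0$, whereas $r_*(F_d(\Omega^i))\leq\kappa_12^{-i}$ for $2^{-i}\leq|d|\leq\frac12$.
\end{remark}

\section*{Conclusion and outlook}
For the Westervelt and Kuznetsov equations started from rest, the admissible size of a Neumann excitation in $\mathcal G$ is determined by one linear elliptic problem, up to factors independent of the shape. This gives the exact range of Sobolev boundaries on which small-data well-posedness and the existence of Eulerian derivatives are guaranteed. It also shows that, in the larger class $\mathcal O$, uniform well-posedness under deformations is a separate hypothesis.

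In computations, a bound on $N(\Omega)$ could serve as a constraint that guarantees solvability at the cost of one elliptic solve per shape. Our constants $\kappa_0$ and $\kappa_1$ are far apart when $b$ is small or $T$ is large, and we have not determined their optimal dependence on these parameters. We also leave open whether the derivative has a boundary representation in the full range of Theorem~\ref{th:sob}.

\appendix
\section{Auxiliary facts}\label{app}
\noindent\textbf{Traces.} In a chart, the area formula shows that $\bd$ is rectifiable and that $\gamma$ is comparable to $\Lambda\dx'$, where $\Lambda=(1+|\nabla\varphi|^2)^{1/2}$. A function $\phi\in H^1$ is absolutely continuous on almost every vertical line. Its limit $\phi^\sharp$ at the graph satisfies
\begin{equation}\label{eq:trace}
\int|\phi^\sharp|^2\dx'\leq C\|\phi\|^2_{H^1}.
\end{equation}
This trace respects products, truncations, and pointwise bounds. It does not depend on the chart, because functions continuous up to the boundary are locally dense, by vertical translation and mollification. Countably many charts cover almost all of $\bd$. Let $\Gamma_j$ be the set of boundary points that lie in one of the first $j$ charts and satisfy $\Lambda\leq j$ there. For $\nu=f\dx+q\dg$, the measures $\min\{f,j\}\dx+\min\{q,j\}\mathbf 1_{\Gamma_j}\dg$ increase to $\nu$, and they belong to $(H^1)^*$ by \eqref{eq:trace}.

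\smallskip
\noindent\textbf{Chain rule.} Let $a,\dot a\in L^\infty(Q)$, $\eta\in L^2(0,T;H^1)$, $\partial_t(a\eta)\in L^2(0,T;(H^1)^*)$, and $(a\eta)(0)=0$. For $t<0$, extend $\eta$ by zero and $a$ by $a(0)$. Let $\eta_\epsilon$ be the convolution in time with a mollifier supported in $(0,\epsilon)$. By Friedrichs' commutator lemma, $\partial_t(a\eta_\epsilon-(a\eta)_\epsilon)\to0$ in $L^2(Q)$. Hence $\partial_t(a\eta_\epsilon)\to\partial_t(a\eta)$ in $L^2(0,T;(H^1)^*)$. We may thus pass to the limit in the integrated form of
\[
2\eta_\epsilon\,\partial_t(a\eta_\epsilon)=\partial_t(a\eta_\epsilon^2)+\dot a\eta_\epsilon^2 .
\]
The same argument applies to the test functions $(\pm\eta-S)_+$ and, for bounded $\eta$, to $\eta\zeta$ in Proposition~\ref{prop:lin}, since their approximations also converge in $L^2(0,T;H^1)$.

\smallskip
\noindent\textbf{Stampacchia's lemma} \cite[Ch.~II, Lemma~B.1]{KS}\textbf{.} Let $\mu\geq0$ be nonincreasing, and suppose that $\mu(t+\tau)\leq C\mu(t)^2/\tau^2$ for all $t\geq t_*$ and $\tau>0$. Then $\mu\big(t_*+4\sqrt{C\mu(t_*)}\big)=0$.

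\end{document}
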